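# Exact Tradeoffs between Smoothness and Average Performance in Ski Rental

Claude

*Autonomous unpublished manuscript*

## Abstract

Benomar and Perchet (2025) gave a family of learning-augmented ski-rental algorithms in which better smoothness comes with worse average performance. We prove that this conflict is inherent, and study how far randomization reduces it. For deterministic algorithms with average ratio below $2$, we characterize the achievable combinations of consistency, robustness, smoothness and average ratio. For randomized algorithms, we show that the best smoothness compatible with the Pareto-optimal consistency $c=\lambda/(1-e^{-\lambda})$ and robustness $c/\lambda$ is exactly $(1-\lambda)c$. For average ratios at most $e/(e-1)$, we then determine the randomized four-way tradeoff in three regimes: consistency and robustness are Pareto-optimal, the smoothness factor is at least the consistency, or the consistency equals the average ratio.

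## 1 Introduction

An online algorithm that receives a prediction is usually judged by its cost when the prediction is exact, its cost when the prediction is arbitrary, and the rate at which its cost grows with the error (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). Benomar and Perchet (2025) study these criteria together with a fourth, the expected cost under a prediction that is right with a known probability. In ski rental, they find that the last two criteria conflict even when the first two are fixed. Their evidence consists of upper bounds for one deterministic family, which leaves open whether other algorithms avoid the conflict.

**The four criteria.** We use their continuous model, with buying cost $1$. The season has an unknown length $x>0$, and $\mathsf{OPT}(x)=\min(x,1)$. Buying at time $t\in[0,\infty]$ costs $x$ if $x<t$, and $1+t$ otherwise. An algorithm maps a prediction $y>0$ to a possibly random purchase time, whose expected cost is denoted by $\mathsf{ALG}(x,y)$. We fix $Q\in[\frac12,1]$ and write
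$$q=1-Q,\qquad \gamma=\frac e{e-1},\qquad S_y(x)=c\,\mathsf{OPT}(x)+s|x-y| .$$

**Definition 1.1.** Let $c,r,s,a\in(0,\infty)$. An algorithm has consistency $c$, robustness $r$ and smoothness $s$ if
$$\mathsf{ALG}(x,y)\le\min\big(r\,\mathsf{OPT}(x),\,S_y(x)\big)\qquad\text{for all }x,y.\tag{1}$$
It has average ratio $a$ if, for all $x,y,y'$ with $\mathbb 1_{y\ge1}=\mathbb 1_{x\ge1}$,
$$Q\,\mathsf{ALG}(x,y)+q\,\mathsf{ALG}(x,y')\le a\,\mathsf{OPT}(x).\tag{2}$$
It *achieves* $(c,r,s,a)$ if both conditions hold.

Condition (2) is the criterion of Benomar and Perchet. It bounds the expected ratio under every random prediction that falls on the correct side of $1$ with probability at least $Q$.

Taking $y=y'=x$ shows that the ratio under an exact prediction is at most $a$, so we only consider $c\le a$. The prediction helps on average only if $a<2$ for deterministic algorithms, and $a<\gamma$ for randomized ones. Indeed, these ratios can be reached without any prediction (Karlin et al., 1988, 1994).

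### 1.1 Contributions

We first characterize the deterministic region for $1<c\le a<2$ (Theorem 2.1). In this range, no deterministic algorithm improves on the family of Benomar and Perchet while keeping its consistency and robustness.

We then turn to randomized algorithms. Their Pareto-optimal consistency and robustness are
$$c_\lambda=\frac{\lambda}{1-e^{-\lambda}},\qquad r_\lambda=\frac1{1-e^{-\lambda}},\qquad\lambda\in(0,1].$$
To our knowledge, the best smoothness previously proved on this curve was $c_\lambda$. We show that the optimum is $(1-\lambda)c_\lambda$ for every $\lambda\in(0,1)$ (Theorem 4.1).

Our main results are necessary and sufficient conditions for a randomized algorithm to achieve $(c,r,s,a)$, for every $Q$ and $1<c\le a\le\gamma$. They cover the cases where $(c,r)$ is Pareto-optimal or $s\ge c$ (Theorem 5.1), and the case $c=a$ (Theorem 5.2). The case $s<c<a$ with $(c,r)$ off the Pareto curve remains open. We draw three consequences.

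- In the range $1<c\le a\le\gamma$, every algorithm satisfies $s+(e-1)a>e$. This is sharp for $Q=1$.
- As $Q\to1$, requiring $s=c$ doubles the best excess $a-1$ of Pareto-optimal deterministic algorithms. For randomized algorithms, it costs nothing to first order.
- A new tradeoff appears for $s<c$, even when $Q=1$. In that case, as $\lambda\to0$, optimal smoothness triples the best excess $a-1$ of Pareto-optimal randomized algorithms.

### 1.2 Related work

**Ski rental with predictions.** Purohit et al. (2018) obtain consistency $c_\lambda$, robustness $r_\lambda$ and smoothness $c_\lambda$ in the continuous limit. Wei and Zhang (2020) prove that $(c_\lambda,r_\lambda)$ is Pareto-optimal. Antoniadis et al. (2021) find the optimal tradeoff between $c$ and $s$ when neither robustness nor average performance is required. Li et al. (2025) optimize consistency and robustness for each prediction separately.

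Our constructions use the classical idea of buying at the rate that keeps a cost bound tight (Karlin et al., 1994). Two further ideas appear in Antoniadis et al. (2021): pausing the purchases before the predicted time, and examining the prediction that lies one unit after the last purchase.

**Smoothness in other problems.** Elenter et al. (2024) show that Pareto-optimal one-way trading is brittle. Benomar et al. (2025) determine the best additive smoothness of Pareto-optimal deterministic one-max search. Theorem 4.1 answers the corresponding question for randomized ski rental.

**Average-case performance.** The model behind (2) was used for ski rental by Benomar and Perchet (2023). It differs from the distributionally robust ratio (Sun et al., 2023; Yoshinaga and Kawase, 2026), which is evaluated for one prediction at a time. Condition (2) couples the responses to different predictions.

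## 2 Lower Bound for Deterministic Algorithms

**Theorem 2.1.** *Let $1<c\le a<2$. A deterministic algorithm can achieve $(c,r,s,a)$ if and only if $s>1$ and, with $\beta=1+\frac{2-c}{s-1}$, some $t>0$ satisfies*
$$t\le\min\Big(c-1,\frac1\beta\Big),\qquad r\ge1+\frac1t,\qquad a\ge\max\Big(1+\frac qt,\ 1+Qt+q\beta\Big).$$

For $(c,r)=(1+\lambda,1+1/\lambda)$, these conditions force $t=\lambda$ and $s=1+\lambda/\rho$ with $\rho\in(0,1]$. Then $\beta=1+\rho(1/\lambda-1)$, and the bounds match Theorems 4.1 and 4.2 of Benomar and Perchet (2025).

*Proof.* Let $t_y$ be the purchase time of an algorithm achieving $(c,r,s,a)$. Robustness gives $0<t_y<\infty$. Since $a<2$, Condition (2) with $y'=y$ gives $t_y\ge1$ for $y<1$, and $t:=t_1<1$.

For $y<1$, Condition (1) at $x=t_y$ yields
$$(s-1)(t_y-1)\ge2-c-s(1-y).$$
Hence $s>1$ and $\liminf_{y\uparrow1}t_y\ge\beta$. For $y=1$, Condition (1) at $x=1$ gives $t\le c-1$. At $x=t$, it gives $r\ge1+1/t$ and $1+t\le ct+s(1-t)$, that is, $t\le1/\beta$. Condition (2) at $x=t$ and as $x\to\infty$ gives the two bounds on $a$.

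Conversely, buy at time $t$ if $y\ge1$, and at time $\beta$ otherwise. Robustness follows from $\beta\le1/t$. For $y\ge1$, smoothness holds because $1+t\le cx+s(1-x)$ at $x=t$ and $x=1$, hence in between. For $y<1$, it follows from $s>1$ and $1+\beta=c+s(\beta-1)$. The average ratio is at most $1+q/t$ for $x<1$, and at most $1+Qt+q\beta$ for $x\ge1$. ∎

## 3 Cost Curves of Randomized Algorithms

From now on, $c>1$. A random purchase time $T$ with $G(x)=\Pr(T>x)$ has the non-decreasing *cost curve*
$$C_T(x)=\int_0^xG(t)\,dt+1-G(x).$$
We also use the function $k$ and its inverse $\Lambda$, given for $\ell\ge c$ and $0\le K<s$ by
$$k(\ell)=s\big(1-e^{-(\ell-c)/s}\big),\qquad\Lambda(K)=c+s\ln\frac s{s-K}.$$
We set $\Lambda(K)=\infty$ for $K\ge s$. Note that $\int_0^\infty e^{-u}\min(\ell,c+su)\,du=c+k(\ell)\le\ell$.

### 3.1 Hard instances

Our lower bounds use an exponential season length, modified by one gap and one atom. For $0\le\alpha\le y\le\alpha+1$ and $m=y-\alpha$, let
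$$\Phi(f;\alpha,y)=\int_0^\alpha e^{-x}f(x)\,dx+e^{-\alpha}\Big(mf(y)+(1-m)\int_0^\infty e^{-u}f(y+u)\,du\Big).$$

**Lemma 3.1.** *Every purchase time satisfies $\int_0^\infty e^{-x}C_T(x)\,dx=1$ and $\Phi(C_T;\alpha,y)\ge1$.*

*Proof.* By linearity, assume that $T=t$ is deterministic. The first claim is the identity $\int_0^txe^{-x}dx+(1+t)e^{-t}=1$, which also gives $\Phi=1$ for $t\le\alpha$. For $t>\alpha$, the first term of $\Phi$ is $1-(1+\alpha)e^{-\alpha}$. The bracket equals $1+t$ if $t\le y$, and $y+1-m=1+\alpha$ otherwise. ∎

Let $H_\lambda(x)=\min(r_\lambda x,c_\lambda)$. This is the cost curve of $G_\lambda(x)=r_\lambda(1-e^{x-\lambda})^+$, and
$$\int_0^\beta e^{-x}H_\lambda(x)\,dx=1-c_\lambda e^{-\beta}\qquad\text{for }\beta\ge\lambda.\tag{3}$$
The next lemma is the bound of Wei and Zhang (2020), together with its equality case.

**Lemma 3.2.** *If $C_T(1+\lambda)\le c_\lambda$ and $C_T(x)\le\varrho x$ on $(0,\lambda)$, then $\varrho\ge r_\lambda$. If moreover $\varrho=r_\lambda$, then $C_T\ge H_\lambda$.*

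*Proof.* Lemma 3.1 at $(\lambda,1+\lambda)$ and (3) give $\int_0^\lambda e^{-x}(C_T(x)-r_\lambda x)\,dx\ge0$, so $\varrho\ge r_\lambda$. If $\varrho=r_\lambda$, the integrand vanishes almost everywhere, and the monotonicity of $C_T$ concludes the proof. ∎

### 3.2 Following a curve

Let $f$ be piecewise linear and right-continuous. Suppose that $G$ has been specified up to a time $z$ with $C_T(z)=f(z)$. To *follow* $f$ means to continue with $dG=G\,dx-df$ until $G$ reaches $0$, truncating the last jump if needed. The cost equals $f$ until then, and is constant afterwards. This is *legal* as long as $G$ is non-increasing.

The function $J_f(x)=\int_0^\infty e^{-u}f(x+u)\,du-f(x)$ solves the same equation, so
$$G(x)-J_f(x)=e^{x-z}\big(G(z)-J_f(z)\big).\tag{4}$$
We will use two sufficient conditions for legality.

- **(F1)** The slopes of $f$ are at least $1$ and its jumps are upward. This suffices because $G\le1$.
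- **(F2)** On $[z,\infty)$, $f$ is continuous, concave and non-decreasing, and $G(z)\le J_f(z)$. This suffices because $G\le J_f\le f'$ by (4).

Finally, the solution started from $f(0)=0$ and $G(0)=1$ satisfies
$$\int_0^\alpha e^{-x}f(x)\,dx=1-e^{-\alpha}\big(f(\alpha)+G(\alpha)\big).\tag{5}$$

### 3.3 Predictions below the buying cost

A *budget* is a continuous piecewise linear function $L$ on $[0,1]$, with slopes at least $1$, such that $L(0)=0$, $L(1)\ge c$, and $L(x)/x$ is non-decreasing. Given a budget $L$, a cap $\ell\ge c$ and $y\in(0,1]$, define
$$U_y(x)=\begin{cases}\min(L(x),S_y(x))&\text{if }x<1,\\ \min(\ell,S_y(x))&\text{if }x\ge1.\end{cases}$$
We call $y$ *feasible* if $C_T\le U_y$ for some $T$. We first show that the instances of Lemma 3.1 are the only obstructions.

**Lemma 3.3.** *Assume that $L(y)\ge cy$, and that $y=1$ or $\ell\ge L(1)$. Then $y$ is feasible if and only if $\Phi(U_y;\alpha,y)\ge1$ for all $\alpha\in[0,y]$.*

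*Proof.* Necessity is Lemma 3.1. For sufficiency, write $U=U_y$. Since $S_y(x)/x$ decreases on $(0,y]$, there is $x_0\in(0,y]$ such that $U=L$ on $[0,x_0]$ and $U=S_y$ on $[x_0,y]$.

Follow $U$ from time $0$, and let $W(x)=U(x)+G(x)(y-x)$. We have $W(0)=y<cy=W(y)$. Let $\alpha>0$ be the first time at which $G=0$ or $W=cy$. Following $U$ until $\alpha$ is legal. Up to $x_0$, this is (F1). If $\alpha>x_0$, then $W(x_0)<cy$ means that $G(x_0)<c-s$, so $G'=G-(c-s)$ stays negative.

Make no purchase during $(\alpha,y]$. The cost grows linearly from $U(\alpha)$ to $W(\alpha)\le cy$, with slope at most $1$. It therefore stays below both $L$ and $S_y$. As $U$ is non-decreasing on $[y,\infty)$, we are done if $G(\alpha)=0$.

Otherwise $W(\alpha)=cy$, and (5) gives, with $m=y-\alpha<1$,
$$0\le\Phi(U;\alpha,y)-1=e^{-\alpha}(1-m)\big(J_U(y)-G(\alpha)\big).$$
Resume following $U$ at time $y$. By (4), $G\le J_U$ from then on. This is legal by (F1) up to and including time $1$, and by (F2) afterwards. ∎

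For $y=1$, we have
$$\Phi(U_1;\alpha,1)=\int_0^\alpha e^{-x}U_1(x)\,dx+e^{-\alpha}\big(c+\alpha k(\ell)\big).\tag{6}$$
Hence $y=1$ is feasible if and only if $k(\ell)\ge\mathcal K(L)$, where
$$\mathcal K(L)=\sup_{0<\alpha\le1}\frac1\alpha\Big(e^\alpha-c-\int_0^\alpha e^{\alpha-x}\min\big(L(x),S_1(x)\big)\,dx\Big).\tag{7}$$

The curves $U_y$ are not ordered in $y$, and the hardest prediction need not be $y=1$. For instance, it can be $\ln2$ in the setting of Antoniadis et al. (2021). The following lemma is the key step towards explicit bounds.

**Lemma 3.4.** *If $y=1$ is feasible and $L(1)\le c+k(\ell)$, then every $y\in(0,1)$ is feasible.*

*Proof.* The assumption implies $\ell\ge L(1)$. Let $y_0=\max\{y\in[0,1]:L(y)\le cy\}$. For $y<y_0$ we have $U_y\ge U_{y_0}$, so it suffices to treat $y\ge y_0$.

On that range, $\varphi(y)=\min_{\alpha\in[0,y]}\Phi(U_y;\alpha,y)$ is continuous, and $\varphi(1)\ge1$. We show that its upper right derivative is non-positive on $(y_0,1)$. Then $\varphi$ is non-increasing, and Lemma 3.3 concludes the proof.

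Fix $y\in(y_0,1)$. Let $g=L(y)-cy>0$ and $J=J_{U_y}(y)$, and let $x_0<y$ be as in the previous proof. Since $L(x)/x$ is non-decreasing and $y\le1$,
$$L(y-w)-c(y-w)\le g(1-w),\qquad L(y+u)-c(y+u)\ge g(1+u)\tag{8}$$
for $w\in[0,y]$ and $u\in[0,1-y]$. Define
$$p=\int_0^\infty e^{-u}\,\mathbb 1_{U_y(y+u)=S_y(y+u)}\,du.$$

We claim that $sp\ge g$. Let $u_0=\inf\{u>0:U_y(y+u)<S_y(y+u)\}$, so that $p\ge1-e^{-u_0}$.

- If $y+u_0<1$, then $su_0\ge g(1+u_0)$ by (8). Hence $sp\ge su_0/(1+u_0)\ge g$.
- Otherwise, $c+su_0\ge\ell$. Hence $sp\ge k(\ell)\ge L(1)-c\ge g$.

The right derivative of $y\mapsto\int_y^\infty e^{y-x}U_y(x)\,dx$ is $J-sp$. Differentiating $\Phi=\Phi(U_y;\alpha,y)$ therefore gives, with $m=y-\alpha$,
$$e^\alpha\,\partial_y^+\Phi=s\big(e^{(\alpha-x_0)^+}-1\big)+m(c-J)-(1-m)sp,$$
$$e^\alpha\,\partial_\alpha\Phi=U_y(\alpha)-c\alpha-m(c-J).$$
The last expression is at most $m(J-c+s)$, with equality for $\alpha\ge x_0$. It remains to find a minimizer $\alpha$ at which $\partial_y^+\Phi\le0$.

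If $J\le c-s$, then $\alpha=y$ is a minimizer. With $w=y-x_0$, Inequality (8) gives $sw\le g(1-w)$. Thus $s(e^w-1)\le sw/(1-w)\le g\le sp$, as required.

If $J>c-s$, then any minimizer satisfies $\alpha\le x_0$ and $\partial_\alpha\Phi\ge0$. By (8),
$$m(c-J)\le L(\alpha)-c\alpha\le g(1-m)\le(1-m)sp,$$
which concludes the proof. ∎

## 4 Optimal Smoothness of Pareto-Optimal Algorithms

In this section, $\lambda\in(0,1)$ and $(c,r)=(c_\lambda,r_\lambda)$.

**Theorem 4.1.** *There is a randomized algorithm with consistency $c_\lambda$, robustness $r_\lambda$ and smoothness $s$ if and only if $s\ge(1-\lambda)c_\lambda$.*

For the lower bound, take $y=1+\lambda$. Lemma 3.2 gives $\mathsf{ALG}(\cdot,y)\ge H_\lambda$, hence
$$c\le\mathsf{ALG}(\lambda,y)\le S_y(\lambda)=c\lambda+s.$$
The upper bound is proved in Lemma 4.2 for $y\le1$, and in Lemma 4.3 for $y\ge1$.

**Lemma 4.2.** *If $s\ge(1-\lambda)c$, then for every $y\le1$ some purchase time satisfies (1).*

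*Proof.* It suffices to treat $s=(1-\lambda)c$. Take $\ell=r$, $K=k(r)=s(1-e^{-1/\lambda})$ and $L(x)=(c+K)x\le rx$. By Lemma 3.4, we only need $y=1$ to be feasible. Rewrite (6) as
$$\Phi(U_1;\alpha,1)=\int_0^\alpha e^{-x}U_1(x)\,dx+\int_\alpha^1e^{-x}\big(c-K(1-x)\big)dx+\frac{c+K}e.$$
On $[0,1)$, both $U_1(x)$ and $c-K(1-x)$ are at least $cx+\mu\min(x,1-x)$, where $\mu=\min(K,c-K)$. We have $K\ge(1-1/e)(1-\lambda)$ and $c-K\ge c-s\ge\lambda$, so $\mu\ge0.63\,\lambda(1-\lambda)$. Since $e\int_0^1e^{-x}\min(x,1-x)\,dx=(\sqrt e-1)^2>0.42$, we obtain
$$e\,\Phi(U_1;\alpha,1)\ge c\big(e-\lambda-(1-\lambda)e^{-1/\lambda}\big)+0.26\,\lambda(1-\lambda).$$

The function $\lambda\mapsto e/c_\lambda=\int_0^1e^{1-\lambda u}du$ equals $e$ at $0$ and $e-1$ at $1$. Its second derivative on $[0,1]$ is at least $2e-5>0.436$. Thus $e-\lambda\ge e/c+0.218\,\lambda(1-\lambda)$. Using $e^{-1/\lambda}\le\lambda/e\le0.368\,\lambda$ and $c<1.6$, we deduce
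$$e\,\Phi(U_1;\alpha,1)\ge e+(0.26-0.15\,c)\,\lambda(1-\lambda)\ge e.$$
Lemma 3.3 concludes the proof. ∎

For $y\ge1$, we also determine the smallest possible cost of a long season, which is needed in Section 5. Let $h=c$ if $s\ge c$. If $s<c$, let
$$h=\Lambda(K_1),\qquad K_1=c-s+e\Big((r+s-c)\,e^{-s/(r+s-c)}-r+1\Big).\tag{9}$$

**Lemma 4.3.** *Let $s\ge(1-\lambda)c$. Every algorithm satisfying (1) has $\sup_{y\ge1}\sup_x\mathsf{ALG}(x,y)\ge h$. Conversely, for every $y\ge1$, some purchase time satisfies (1), $C_T\le h$, and $C_T\le H_\lambda$ on $(0,1)$.*

*Proof.* Denote the supremum by $\bar h$. Lemma 3.2 gives $\bar h\ge c$. If $s\ge c$, then $S_y\ge c$ for all $y\ge1$, and the cost curve $H_\lambda$ has the required properties.

Assume that $s<c$, and let $f(x)=\min(rx,S_1(x))$ on $[0,1]$. Direct integration gives
$$\int_0^1e^{-x}f(x)\,dx=1-\frac{c+K_1}e.\tag{10}$$
Since $f\le H_\lambda$ and $f\ne H_\lambda$ on $[0,1]$, Equation (3) shows that $K_1>0$.

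If $T$ satisfies (1) for $y=1$, and $C_T\le\ell$ with $\ell\ge c$, then (10) and Lemma 3.1 give $k(\ell)\ge K_1$. This proves $\bar h\ge h$. Applied to the purchase time of Lemma 4.2, it also proves $h\le r$ and $K_1<s$.

For the construction, call a purchase time $P\in[0,1]\cup\{\infty\}$ a *prefix for $y$* if
$$\pi:=\Pr(P=\infty)\le K_1,\qquad C_P(y)\le c,\qquad C_P(x)\le\min\big(rx,\,cx+s(y-x)\big)\ \text{ on }[0,1].$$
A prefix can be completed by setting $G(y+u)=(s-(s-\pi)e^u)^+$ for $u\ge0$. The cost then grows with slope $s$ after time $y$, by a total of $\Lambda(\pi)-c\le h-c$. The result has all the required properties, so it suffices to find a prefix for each $y\ge1$.

The two lines in the minimum meet at $x_y=sy/(r+s-c)$. Suppose that $d=\lambda-x_y>0$. Then
$$sd\le(r+s-c)d=c(1-\lambda)-s(y-\lambda)\le s(1+\lambda-y),$$
so $y-x_y\le1$. Since $G_\lambda(x_y)\le rd$, it follows that
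$$rx_y+G_\lambda(x_y)(y-x_y)\le c.\tag{11}$$

We now distinguish three ranges of $y$.

- For $y=1$, we have $x_1<\lambda$, and (11) says that $G_\lambda(x_1)\le c-s$. Following $f$ on $[0,1]$ is therefore legal. By (5) and (10), it ends with $G(1)=K_1$. This gives a prefix, and shows that $K_1\le G_\lambda(x_1)$.
- Let $y^*\ge1$ satisfy $G_\lambda(x_{y^*})=K_1$. For $y\ge y^*$, follow $rx$ until $\min(x_y,\lambda)$ and never buy afterwards. The cost at $y$ is at most $c$, by (11) when $x_y<\lambda$. On the waiting interval up to $y$, the cost is affine, and it is at most $cx+s(y-x)$ at both ends. This gives a prefix.
- For $1<y<y^*$, mix the prefixes for $1$ and $y^*$, with the weights that express $y$ as their convex combination. Both have $\pi=K_1$, so the second condition reads $C_P(1)+K_1(y-1)\le c$. All the conditions are then affine inequalities in $y$ and the law of $P$, so the mixture is a prefix. ∎

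## 5 Average-Case Analysis of Randomized Algorithms

Throughout this section, $1<c\le a\le\gamma$.

### 5.1 The four-way tradeoff

If the predictions $y\ge1$ have cost $H_\lambda$ on short seasons, then (2) limits the cost of the other predictions to
$$L_\lambda(x)=\min\Big(ax,\ \frac{ax-qH_\lambda(x)}Q\Big).$$
Taking $\alpha=1$ in (7), and using $L_\lambda(x)\le ax$ and $a\le\gamma$, gives
$$\mathcal K(L_\lambda)\ge e-c-(e-2)a\ge a-c\ge0.\tag{12}$$
Let $\ell_\lambda=\Lambda(\mathcal K(L_\lambda))$. Let $h_\lambda=c_\lambda$ if $s\ge c$, and let $h_\lambda$ be given by (9) if $s<c$ and $(c,r)=(c_\lambda,r_\lambda)$.

**Theorem 5.1.** *Let $1<c\le a\le\gamma$. Assume that $s\ge c$, or that $(c,r)\in\{(c_\lambda,r_\lambda):0<\lambda<1\}$. A randomized algorithm can achieve $(c,r,s,a)$ if and only if some $\lambda\in(0,1]$ satisfies*
$$c\ge c_\lambda,\qquad r\ge\max(r_\lambda,\ell_\lambda),\qquad s\ge(1-\lambda)c_\lambda,$$
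$$a\ge\max\big(Q+qr_\lambda,\ Qh_\lambda+q\ell_\lambda\big).$$

On the Pareto curve, the first two conditions determine $\lambda$, because $c_\lambda$ increases and $r_\lambda$ decreases. The quantities $h_\lambda$ and $\ell_\lambda$ are the costs of a long season after a correct and an incorrect prediction. Inequality (12) explains the role of $a\le\gamma$: it provides the assumption of Lemma 3.4.

*Proof.* **Upper bound.** On $[0,\lambda]$, the function $L_\lambda$ has slope $\kappa=(a-qr_\lambda)/Q$. We have $1\le\kappa\le a$, because $Q+qr_\lambda\le a\le\gamma\le r_\lambda$. The other slopes are $a/Q$ and $a$. Moreover, $L_\lambda(x)/x$ is non-decreasing and $L_\lambda(1)=a$, so $L_\lambda$ is a budget.

With the cap $\ell_\lambda$, the prediction $y=1$ is feasible. By (12), $a\le c+k(\ell_\lambda)\le\ell_\lambda$. Lemma 3.4 thus provides a purchase time with $C_T\le U_y$ for every $y<1$. For $y\ge1$, use the cost curve $H_\lambda$ if $s\ge c$, and Lemma 4.3 otherwise.

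This algorithm satisfies (1). For $x<1$, it satisfies (2) by the definition of $L_\lambda$. For $x\ge1$, note that $Qh_\lambda+q\ell_\lambda\le a\le\ell_\lambda$ implies $h_\lambda\le\ell_\lambda$. The left side of (2) is therefore at most $Qh_\lambda+q\ell_\lambda\le a$.

**Lower bound.** Consider an algorithm achieving $(c,r,s,a)$, and let $H=\mathsf{ALG}(\cdot,2)$. Robustness rules out buying at time $0$, so $1<H(2)\le c$. Define $\lambda$ by $c_\lambda=H(2)$.

For $x<1$, every cost is at least $x$, so (2) gives $qH(x)\le(a-Q)x$. We also have $H(x)\le rx$. Lemma 3.2 yields
$$c\ge c_\lambda,\qquad r\ge r_\lambda,\qquad a\ge Q+qr_\lambda.\tag{13}$$
The condition on $s$ is immediate if $s\ge c$, and follows from Theorem 4.1 otherwise. Define
$$\bar h=\sup_{y\ge1}\sup_x\mathsf{ALG}(x,y),\qquad\bar\ell=\max\Big(c,\ \sup_{y<1}\sup_x\mathsf{ALG}(x,y)\Big).$$
Then $\bar\ell\le r$. Letting $x\to\infty$ in (2) and using $c\le a$ gives $\bar h\le a$ and $Q\bar h+q\bar\ell\le a$. Furthermore, $\bar h\ge h_\lambda$, by the definition of $\lambda$ if $s\ge c$, and by Lemma 4.3 otherwise.

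It remains to prove that $k(\bar\ell)\ge\mathcal K(L_\lambda)$. Suppose that some $\alpha\in(0,1]$ satisfies
$$\limsup_{y\uparrow1}\int_0^\alpha e^{-x}\mathsf{ALG}(x,y)\,dx\le\int_0^\alpha e^{-x}\min\big(L_\lambda(x),S_1(x)\big)\,dx.\tag{14}$$
Apply Lemma 3.1 at $(\alpha,1)$ to $\mathsf{ALG}(\cdot,y)$, use $S_y\le S_1+s(1-y)$, and let $y\uparrow1$. This shows that the term indexed by $\alpha$ in (7) is at most $k(\bar\ell)$.

If $s<c$, then $r=r_\lambda$, and Lemma 3.2 gives $H\ge H_\lambda$. By (2), $\mathsf{ALG}(x,y)\le L_\lambda(x)$ for all $x,y<1$. Hence (14) holds for every $\alpha$.

If $s\ge c$, then $H$ need not dominate $H_\lambda$, and we compare their integrals instead. Let $B(x)=(ax-qH_\lambda(x))/Q$. On $[0,\lambda]$, we have $B(x)=\kappa x\le ax\le c\le S_1(x)$. For $\alpha\le\lambda$, the term in (7) is therefore $(\kappa(1+\alpha)-(\kappa-1)e^\alpha-c)/\alpha$. Its derivative, multiplied by $\alpha^2$, equals
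$$c-1-(\kappa-1)\big(1-(1-\alpha)e^\alpha\big)\ \ge\ c-1-(r_\lambda-1)\big(1-(1-\lambda)e^\lambda\big)=c-c_\lambda\ge0.$$
It thus suffices to prove (14) for $\alpha\in[\lambda,1]$.

The ratio $B(x)/x$ is non-decreasing, while $\min(ax,S_1(x))/x$ is non-increasing. So there is $\beta\in[\lambda,\alpha]$ such that $\min(L_\lambda,S_1)$ equals $B$ on $[0,\beta]$, and equals $\min(ax,S_1)$ on $(\beta,\alpha)$. On the second interval, (1) and (2) give the required bound pointwise as $y\uparrow1$. On the first, Lemma 3.1 at $(\beta,\beta+1)$ and (3) give
$$\int_0^\beta e^{-x}H(x)\,dx\ge1-c_\lambda e^{-\beta}=\int_0^\beta e^{-x}H_\lambda(x)\,dx.$$
Since $\mathsf{ALG}(x,y)\le(ax-qH(x))/Q$ for $x,y<1$, we obtain (14). ∎

### 5.2 Relaxing consistency

An algorithm that achieves $(c,r,s,a)$ with $c\le a$ also achieves $(a,r,s,a)$. The conditions of the next theorem are therefore necessary for every $c\le a$.

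**Theorem 5.2.** *Let $1<c=a\le\gamma$. A randomized algorithm can achieve $(a,r,s,a)$ if and only if there are $\varrho,h,\ell>0$ such that*
$$\varrho\le r,\qquad h\le a\le\ell\le r,\qquad a\ge\max(Q+q\varrho,\ Qh+q\ell),\tag{15}$$
$$\int_0^\infty e^{-x}\min\big(\varrho x,S_1(x),h\big)\,dx\ge1,\tag{16}$$
$$k(\ell)\ge e-(e-1)a+\frac{eq}Q\,D,\qquad\text{where }D=1-a\big(1-e^{-h/a}\big).\tag{17}$$

*Proof.* **Lower bound.** Let $H=\mathsf{ALG}(\cdot,1)$, $h=\sup H$, $\varrho=\sup_xH(x)/x$, and $\ell=\bar\ell$ as above. Lemma 3.1 gives (16) and $r\ge\gamma\ge a$. The conditions (15) then follow from (1) and (2), as in the previous proof.

Let $\beta=h/a$. Lemma 3.1 and $H\le h$ give $\int_0^\beta e^{-x}(H(x)-ax)\,dx\ge D$. For $y<1$, Condition (2) bounds $\mathsf{ALG}(x,y)$ by $ax-\frac qQ(H(x)-ax)$ on $(0,\beta)$, and by $ax$ on $(\beta,1)$. Integrating against $e^{-x}$ over $(0,\infty)$ and letting $y\uparrow1$ yields
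$$1\le a\Big(1-\frac2e\Big)-\frac qQD+\frac{a+k(\ell)}e,\tag{18}$$
which is (17).

**Upper bound.** Decrease $\varrho$ until (16) is an equality. We then have $\varrho\ge a$, because $\int_0^\infty e^{-x}\min(ax,a)\,dx=a/\gamma\le1$.

Since $h\le a$, the function $H(x)=\min(\varrho x,S_1(x),h)$ is concave and non-decreasing. By (F2), it is a cost curve. It satisfies (1) for every $y\ge1$, and we use it for all these predictions.

As $\min(ax,h)\le H(x)\le h$, we have $\int_0^1e^{-x}(H(x)-ax)^+dx=D$. Let
$$U(x)=\begin{cases}ax-\frac qQ\big(H(x)-ax\big)^+&\text{if }x<1,\\ \min(\ell,S_1(x))&\text{if }x\ge1.\end{cases}$$
This function is continuous, and its slopes on $[0,1]$ are at least $(a-q\varrho)/Q\ge1$. Inequality (18) says that $J_U(0)\ge1$. Following $U$ is therefore legal by (F1), (4) and (F2). The resulting purchase time satisfies (1) for every $y<1$, and we use it for these predictions. Condition (2) holds by the definition of $U$ and by (15). ∎

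**Corollary 5.3.** *Every algorithm achieving $(c,r,s,a)$ with $1<c\le a\le\gamma$ satisfies $s+(e-1)a>e$. For $Q=1$, every such pair $(s,a)$ is achieved with $c=a$ and $r$ large enough.*

*Proof.* The inequality follows from (17), since $k(\ell)<s$ and $D\ge0$. For $Q=1$, take $h=a$ and $\varrho=\ell=r\to\infty$. Then $k(\ell)\to s$, and the integral in (16) tends to $\min\big(a,(s+(e-1)a)/e\big)>1$. ∎

For comparison, consistency $1.16$ alone allows a smoothness of about $0.385$ (Antoniadis et al., 2021). Requiring an average ratio of $1.16$ as well forces $s>0.725$.

### 5.3 The price of smoothness

In the regime of Theorem 2.1, a deterministic algorithm must pay $2+\frac{2-c}{s-1}$ in the worst case after an incorrect prediction. For randomized algorithms, any budget satisfies $\min(L,S_1)\ge x$, so (7) gives $\mathcal K(L)\le2-c$. For $s\ge c$, the corresponding cost in Theorem 5.1 is thus only logarithmic:
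$$\ell_\lambda\le c+s\ln\frac s{s+c-2}.\tag{19}$$

**Corollary 5.4.** *As $q\to0$, there is a Pareto-optimal randomized algorithm with $s=c$ and*
$$a=1+\sqrt{q/2}+O\big(q\ln(1/q)\big).$$
*Every algorithm, whatever its smoothness, has $a\ge1+\sqrt{q/2}-q$.*

In contrast, Theorem 2.1 shows that Pareto-optimal deterministic algorithms with $s=c$ have $a\ge1+2\sqrt{Qq}$. Without smoothness, they reach $1+\sqrt q+O(q)$ (Benomar and Perchet, 2025).

*Proof.* Take $\lambda=\sqrt{2q}$. Both $c_\lambda$ and $Q+qr_\lambda$ equal $1+\sqrt{q/2}+O(q)$. By (19), $\ell_\lambda=O(\ln(1/q))$, which is below $r_\lambda$ for small $q$. Theorem 5.1 gives the upper bound.

For the lower bound, we may assume that $q>0$ and $a\le\gamma$. Then (2) implies finite robustness and consistency $a$. The proof of (13) uses nothing else, so for some $\lambda$,
$$a-1\ge\max\big(c_\lambda-1,\ q(r_\lambda-1)\big)\ge\max\big(\lambda/2,\ q/\lambda\big)-q\ge\sqrt{q/2}-q.\qquad∎$$

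For $s<c$, smoothness also raises the cost after a prediction on the correct side. It therefore affects the average ratio even when $Q=1$, where the deterministic family shows no tradeoff at all.

**Corollary 5.5.** *Let $(c,r)=(c_\lambda,r_\lambda)$ and $s=(1-\theta\lambda)c$, with $\lambda\in(0,1)$ and $\theta\in[0,1]$. For every $Q$, any algorithm achieving $(c,r,s,a)$ has $a\ge h_\lambda$. As $\lambda\to0$,*
$$h_\lambda=1+\big(\tfrac12+\theta\big)\lambda+O(\lambda^2).$$
*For $Q=1$ and $\lambda$ small enough, $a=h_\lambda$ is achieved.*

*Proof.* The lower bound follows from Lemma 4.3 and (2). For $\theta=0$ we have $h_\lambda=c_\lambda$. For $\theta>0$, Equations (3) and (10) give
$$K_1=\int_0^1e^{1-x}\big(H_\lambda(x)-f(x)\big)\,dx.$$
The difference $H_\lambda-f$ equals $(c-s)(1-x)$ on $[\lambda,1]$, and lies in $[0,c-s]$ on $[0,\lambda]$. Hence $K_1=\theta\lambda+O(\lambda^2)$, and the expansion follows from (9).

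For $Q=1$ and $a=h_\lambda$, we have $\min(L_\lambda,S_1)\ge cx$. Thus $\mathcal K(L_\lambda)\le c-e(c-1)$, and
$$s-\mathcal K(L_\lambda)\ge(e/2-1)\lambda+O(\lambda^2).$$
It follows that $\ell_\lambda=O(\ln(1/\lambda))\le r_\lambda$ for small $\lambda$, and Theorem 5.1 applies. ∎
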